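\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\redqueen}{\textsc{RedQueen}\xspace}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1. }}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}

\title{\redqueen by Completing a Square:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \redqueen algorithm of Zarezade et al.\ tells a user of a social network
to post at a rate proportional to the rank of her latest post in a follower's
feed. Why should this be optimal, whatever the feed does? We give a proof that
consists of two identities, a completed square and a count of the competing
stories. It uses no dynamic programming and applies to every feed of finite
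mean. It also shows that the published theorem needs a correction: with the
quadratic terminal penalty for which it is stated, the theorem is false. Under
mild nondegeneracy assumptions, \redqueen is optimal exactly when the
significance function is constant and the penalty is linear with a matching
slope, which is the case that our proof covers. For the objective as
published, we bound the distance from optimality.
\end{abstract}

\section{Introduction}

In a feed sorted by recency, a post sinks by one position with every competing
story. Its author can regain the top by posting again, but she does not want
to post too often. At what rate should she post?

Spasojevic et al.~\cite{spasojevic} examined this ``when-to-post'' question
empirically, and Karimi et al.~\cite{karimi} treated it by convex
optimization. Zarezade et al.~\cite{redqueen} turned it into a control problem
for the rank $r(t)$ and the posting intensity $u(t)$, with running loss
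$\frac12 s(t)r^2+\frac12 qu^2$ and terminal penalty $\frac12r^2$. Their main
theorem asserts that the optimal intensity is $\sqrt{s(t)/q}\,r(t)$. The only
derivations we know are the original one and its journal
version~\cite[Theorem~6]{steering}. Both go through a Markov representation of
the feed, Bellman's principle, an It\^o formula for jumps, a nonlinear
Hamilton--Jacobi--Bellman (HJB) equation, a polynomial ansatz, and a system of
differential equations for the coefficients.

In this paper, we replace all of these steps by one observation: the cross
term $ru$ of the completed square is the rate at which the user overtakes
competing stories, and each story can be overtaken only once. Our result
differs from the published one in two respects:
\begin{itemize}
\item[I.] The feed is arbitrary. It need not be Poisson, Hawkes or Markov, and
the strategies we compare against may even know its future. We also obtain
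uniqueness and the optimal cost (Theorem~\ref{thm:main}).
\item[II.] The penalty is $\sqrt{sq}\,r$ and $s$ is constant. A varying $s$
requires one more term in the loss (Proposition~\ref{prop:varying}). Thus we
do not prove the statement as printed, and it cannot be proved: it fails for
\emph{every} Poisson or Hawkes feed with a positive bounded baseline and every
positive continuous $s$. In that setting, the cases we prove are all the cases
in which the conclusion is true (Theorem~\ref{thm:converse}).
\end{itemize}
Finally, we bound the excess cost of \redqueen for the objective as printed
(Proposition~\ref{prop:gap}). For constant $s$ and a stable feed, this excess
stays bounded as the horizon grows.

\xhdr{Further related work}
The model, the posting rule and the idea of a cost-to-go that is linear in the
rank come from~\cite{redqueen}. Our tools are classical: (i) completion of
squares, from linear-quadratic control~\cite{astrom}; (ii) the balance of
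inflow and outflow, known in queueing theory as rate
conservation~\cite{miyazawa}; and, for the converse only, (iii) needle
variations~\cite{pontryagin}. The rank is a stochastic clearing system in the
sense of Stidham~\cite{stidham}. For other clearing problems, Wei et
al.~\cite{wei} prove optimality by a martingale argument, and Wang and
Pang~\cite[Lemma~3.3]{wangpang} use integration by parts and compensation to
convert a linear terminal reward into a running one, much as we do. We have
not found the proof below, or the correction, in the literature.

\section{Preliminaries}

We recall what an intensity is and then specify the feeds and strategies that
we allow. Time runs over $[0,T]$, and integrals without limits are over
$(0,T]$.

\xhdr{Counting processes and intensities}
A counting process starts at zero, is right-continuous, and grows by finitely
many unit jumps. A counting process $N$, adapted to a filtration $(\Hcal_t)$,
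has the nonnegative predictable intensity $u$ if
\begin{equation}\label{eq:intensity}
\EE\int H(t)\,dN(t)=\EE\int H(t)u(t)\,dt
\end{equation}
for every nonnegative predictable $H$, in particular for every nonnegative,
adapted, left-continuous $H$. This is the standard
definition~\cite[Chapter~II]{bremaud}, usually abbreviated as
$\EE[dN(t)\mid\Hcal_{t-}]=u(t)\,dt$.

\xhdr{Feeds and strategies}
The \emph{feed} is a counting process $M$ of competing stories. Its law is
given and satisfies $\EE M(T)<\infty$. The feeds of~\cite{redqueen} are the
Hawkes processes~\cite{hawkes} with intensity
\begin{equation}\label{eq:hawkes}
\lambda(t)=\lambda_0(t)+\alpha\int_{(0,t)}e^{-w(t-\tau)}\,dM(\tau),
\end{equation}
where $\lambda_0\ge0$ is bounded and $\alpha,w\ge0$. For these, all moments of
$M(T)$ are finite, by comparison with the linear birth process of rate
$\sup\lambda_0+\alpha M(t-)$.

A \emph{strategy} is a filtered probability space carrying an adapted copy of
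$M$ and a counting process $N$ of posts, which has an intensity $u$ and never
jumps together with $M$. We refer to the strategy as $u$.

\section{Problem Formulation}

We now restate the one-follower problem of~\cite{redqueen}.

\xhdr{Dynamics of the rank}
The rank starts at an integer $r_0\ge0$. A competing story raises it by one
and a post resets it to zero:
\begin{equation}\label{eq:rank}
dr(t)=dM(t)-r(t-)\,dN(t).
\end{equation}
Hence $0\le r(t)\le L:=r_0+M(T)$. Since $r(t)$ and $r(t-)$ differ at finitely
many times, they are interchangeable in integrals against $dt$.

\xhdr{The objective}
Given $q>0$, a bounded measurable \emph{significance} $s(t)\ge0$ and a penalty
$\phi\ge0$, we minimize
\begin{equation}\label{eq:cost}
C(u)=\EE\Big[\phi(r(T))+\int\ell(t)\,dt\Big],
\qquad \ell(t)=\tfrac12s(t)r^2(t)+\tfrac12qu^2(t),
\end{equation}
over all strategies. Throughout, we write
\[
a(t)=\sqrt{s(t)/q}\qquad\text{and}\qquad c(t)=\sqrt{s(t)q}.
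\]
\redqueen is the strategy $u^*(t)=a(t)r(t-)$. To construct it, draw the feed
and then, given the feed, run the Markov chain on $\{0,\dots,L\}$ that moves
up at each story and resets at rate $a(t)r(t-)$. The main theorem
of~\cite{redqueen} claims that $u^*$ minimizes $C$ when $\phi(r)=\frac12r^2$.

\section{A Direct Proof of Optimality}

We first prove the corrected theorem. The same computation then handles a
varying significance, several followers and an oracle.

\xhdr{One follower}
Complete the square in the loss:
\begin{equation}\label{eq:square}
\tfrac12sr^2+\tfrac12qu^2=\tfrac q2(u-ar)^2+c\,ru.
\end{equation}
Next, Eq.~\ref{eq:rank} integrates to $r(T)+\int r(t-)\,dN(t)=r_0+M(T)$. In
words, each competing story is either overtaken by a post or still ahead at
time $T$. Taking expectations and using Eq.~\ref{eq:intensity}, we get
\begin{equation}\label{eq:count}
\EE\Big[r(T)+\int r(t)u(t)\,dt\Big]=r_0+\EE M(T)
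\end{equation}
for every strategy. These two identities give the theorem.

\begin{theorem}\label{thm:main}
Let $s$ be constant and $\phi(r)=\sqrt{sq}\,r$. For any feed, a strategy is
optimal if and only if $u(t)=\sqrt{s/q}\,r(t)$ holds $dt\otimes\PP$-almost
everywhere. The optimal cost is $\sqrt{sq}\,(r_0+\EE M(T))$.
\end{theorem}

\begin{proof}
Insert Eq.~\ref{eq:square} into Eq.~\ref{eq:cost}. All terms are nonnegative,
so we may split the expectation, and Eq.~\ref{eq:count} gives
\[
C(u)=c\,\big(r_0+\EE M(T)\big)+\frac q2\,\EE\int\big(u(t)-ar(t)\big)^2dt.
\]
The first term is finite and does not depend on the strategy. The second is
nonnegative and vanishes exactly when $u=ar$ almost everywhere, as it does for
\redqueen.
\end{proof}

\xhdr{Varying significance}
For general $s$ and $\phi$, the computation leaves two more terms.

\begin{proposition}\label{prop:varying}
Let $c$ be right-continuous and of bounded variation, and put
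$K=c(0)r_0+\EE\int c\,dM$. For every feed, penalty and strategy,
\begin{equation}\label{eq:general}
C(u)=K+\frac q2\,\EE\int(u-ar)^2dt
+\EE\big[\phi(r(T))-c(T)r(T)\big]+\EE\int r(t-)\,dc(t).
\end{equation}
In particular, $u^*(t)=\sqrt{s(t)/q}\,r(t-)$ is, up to null sets, the only
minimizer of
\[
\EE\Big[c(T)r(T)+\int\ell(t)\,dt-\int r(t-)\,dc(t)\Big].
\]
\end{proposition}

\begin{proof}
Integrate the pathwise product rule $d(cr)=c(t)\,dr(t)+r(t-)\,dc(t)$ and use
Eqs.~\ref{eq:rank} and~\ref{eq:intensity}. This replaces Eq.~\ref{eq:count} by
\[
\EE\Big[c(T)r(T)+\int c\,ru\,dt\Big]=K+\EE\int r(t-)\,dc(t),
\]
where the right side is finite because $r\le L$. Now insert
Eq.~\ref{eq:square} into Eq.~\ref{eq:cost} as before.
\end{proof}

\xhdr{Several followers}
Let follower $i\in\{1,\dots,n\}$ have feed $M_i$, rank $r_i$ and constant
significance $s_i$. The weighted rank $R=\sum_i\sqrt{s_i}\,r_i$ obeys
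Eq.~\ref{eq:rank} with $\sum_i\sqrt{s_i}\,M_i$ in place of $M$. The proof of
Theorem~\ref{thm:main} did not use the size of the jumps of $M$. So the rule
$u=\sum_i\sqrt{s_i/q}\,r_i$ proposed in~\cite{redqueen} is optimal for the
loss $\frac12R^2+\frac12qu^2$ and the penalty $\sqrt q\,R$, however the feeds
depend on each other.

The loss in~\cite{redqueen} has $\sum_is_ir_i^2$ in place of $R^2$, and this
makes a difference. If the feeds and initial ranks coincide and all $s_i=1$,
that loss is the one-follower loss with $s=n$. Theorem~\ref{thm:main} then
gives the rate $\sqrt{n/q}\,r$ rather than $nr/\sqrt q$.

\xhdr{An oracle}
Our definition of a strategy allows $\Hcal_0$ to contain the entire feed.
Knowing the future therefore does not lower the cost in
Theorem~\ref{thm:main}. The oracle baseline of~\cite{redqueen} solves a
different problem, since it picks exact posting times and pays a fixed price
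per post.

\section{The Statement as Published}

In this section, we show that the hypotheses of Theorem~\ref{thm:main} are
necessary, and then measure how much \redqueen loses without them. Nothing
here is needed for the proofs above.

\subsection{Counterexamples}

Both examples use $q=r_0=1$ and the empty feed, that is, $\lambda_0=0$. A
constant rate $v$, kept until the first post, leaves the rank at $1$ at time
$t$ with probability $e^{-vt}$.

\xhdr{Quadratic penalty}
Let $s=T=1$ and $\phi(r)=\frac12r^2$. The strategy $u(t)=v\,r(t-)$ costs
\[
\frac12e^{-v}+\frac{1+v^2}{2v}\,(1-e^{-v}).
\]
\redqueen has $v=1$ and costs $1-\frac12e^{-1}>0.81$. The choice $v=\frac12$
costs $\frac54-\frac34e^{-1/2}<0.80$. This refutes the published theorem.

\xhdr{Varying significance}
Let $T=2$, with $s=0$ on $[0,1)$ and $s=1$ on $[1,2]$, and take the matching
penalty $\phi(r)=r$. \redqueen is silent until time $1$, so it costs $1$ by
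Theorem~\ref{thm:main}. The strategy $u(t)=r(t-)$ costs
$\frac12(1-e^{-1})+e^{-1}<0.69$. It pays to post before the follower starts
paying attention.

\xhdr{General feeds}
These failures do not depend on the feed being empty. Call a feed
\emph{active} if $\EE M(T)^2<\infty$ and, for each $t\in(0,T]$, the random
variable $M(t)$ is unbounded and $M$ almost surely does not jump at $t$. Every
feed given by Eq.~\ref{eq:hawkes} with $\lambda_0>0$ is active, since it has
an intensity and dominates a Poisson process of intensity $\lambda_0$. The
following converse is proved in the Appendix.

\begin{theorem}\label{thm:converse}
Let the feed be active, let $s$ be positive and right-continuous, and let
$\phi(k)=O(1+k^2)$. Then \redqueen minimizes $C$ if and only if $s$ is
constant on $[0,T)$ and $\phi(k)=\phi(0)+\sqrt{sq}\,k$ for all integers
$k\ge0$. Otherwise, it is beaten by a strategy that observes only the past.
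\end{theorem}

\xhdr{The gap in the earlier derivation}
The proof of Lemma~4 in~\cite{redqueen}, like Lemma~5 in~\cite{steering},
arrives at a cost-to-go of the form $J=c(t)r+F(\lambda,t)$. This choice
cancels the $r^2$ terms of the HJB equation. However, it leaves the term
$c'(t)r$ uncancelled, and a function that is affine in $r$ cannot meet the
terminal condition $J=\frac12r^2$. These two defects correspond to the last
two terms of Eq.~\ref{eq:general}.

\subsection{Near-optimality}

For the published objective, Eq.~\ref{eq:general} yields the following
guarantee, also proved in the Appendix. Here $r^*$ is the rank under
\redqueen.

\begin{proposition}\label{prop:gap}
Let $\phi(r)=\frac12r^2$ and $\EE M(T)^2<\infty$, and let $s$ be positive and
continuously differentiable. Then
\[
C(u^*)-\inf_uC(u)\le\frac12\,\EE\big(r^*(T)-c(T)\big)^2
+\Big(q\,C(u^*)\int(s'/s)^2\,dt\Big)^{1/2}.
\]
If, for all $t$, we have $a(t)\ge a_0>0$ and the feed has an intensity with
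$\EE\lambda^2(t)\le\Lambda^2$, then
\[
\EE\,r^*(T)^2\le\max\big\{r_0^2,\ 4\Lambda^2/a_0^2+2\Lambda/a_0\big\}.
\]
For Eq.~\ref{eq:hawkes} with $\alpha<w$, one can choose $\Lambda$ to depend
only on $\alpha$, $w$ and $\sup\lambda_0$.
\end{proposition}

For constant $s>0$ and such a feed, the excess cost is thus bounded uniformly
in $T$. In particular, the excess per unit of time tends to zero as
$T\to\infty$.

\section{Conclusions}

We have derived the optimality of \redqueen from a completed square and the
fact that no strategy can change the number of competing stories. This
explains why the algorithm needs no model of the feed. It also identifies the
objective that the algorithm minimizes, which differs from the published one
in the terminal penalty and, when the significance varies, in one running
term.

We have not determined the exact optimum of the published objective. It would
be useful to have a simple rule that anticipates changes in significance, and
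one for several followers under the separable loss $\sum_is_ir_i^2$.

\appendix
\section*{Appendix}

Under \redqueen, let $\Fcal_t$ be the history of the feed and $\Hcal_t$ the
joint history of the feed and the posts. Given the whole feed, the law of the
posts up to time $t$ depends only on the feed up to time $t$. Hence
\begin{equation}\label{eq:causal}
\EE[Z\mid\Hcal_t]=\EE[Z\mid\Fcal_t]
\qquad\text{for every integrable, $\Fcal_T$-measurable $Z$.}
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:converse}}

Sufficiency follows from Theorem~\ref{thm:main}, because neither the value
$s(T)$ nor a constant added to $\phi$ affects the minimizers. For necessity,
assume that no strategy observing only the past beats \redqueen.

Under \redqueen, the cost remaining at time $t$ is
$G(t)=\phi(r(T))+\int_t^Tsr^2\,d\tau$. Let $g_k(t)$ be its mean, given the
whole feed, for the chain started from rank $k$ at time $t$. Then
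$g_k(t)=O(1+k^2+L^2)$. Put $V_k(t)=\EE[g_k(t)\mid\Fcal_t]$. The Markov
property of the chain and Eq.~\ref{eq:causal} give
$\EE[G(t)\mid\Hcal_t]=V_{r(t)}(t)$.

\xhdr{Step 1: the remaining cost is affine in the rank}
Fix $t<T$, an integer $k\ge1$, a rate $v\ge0$, and an event $B\in\Hcal_t$ on
which $r(t)=k$. Let $v_0=a(t)k>0$. For $0<\delta<T-t$, let $\theta$ be the
earlier of $t+\delta$ and the first story after $t$. Modify \redqueen as
follows: on $B$, use the intensity $v$ from time $t$ until $\theta$ or the
next post, whichever comes first. This changes $C$ by
$\EE[\mathbf 1_BD_\delta]$, where $D_\delta$ is the change in the mean
remaining cost from rank $k$, given the feed.

Fix the path of the feed. Under either strategy, a post in $(t,\theta]$ has
probability $O(\delta)$, and the remaining cost is always $O(1+L^2)$. If there
is no such post, both strategies pay $O(\delta)$ up to $\theta$ and then
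follow \redqueen from the same rank. Therefore
$|D_\delta|/\delta=O(1+L^2)$, with a constant independent of the path and of
$\delta$.

For small $\delta$, the fixed path has no story in $(t,t+\delta]$. Since $s$
is right-continuous, the modified remaining cost then has mean
\[
\tfrac\delta2\big(s(t)k^2+qv^2\big)+v\delta\,g_0(t+\delta)
+(1-v\delta)\,g_k(t+\delta)+o(\delta),
\]
and $g_k(t)$ has the same expansion with $v_0$ in place of $v$. In particular,
$g_k(t+\delta)\to g_k(t)$. Also $g_0(t+\delta)=g_0(t)$, because nothing
happens at rank zero before a story arrives. Subtracting the two expansions
and using dominated convergence, we obtain
\[
0\le\lim_{\delta\downarrow0}\frac{\EE[\mathbf 1_BD_\delta]}{\delta}
=\frac q2(v^2-v_0^2)\,\PP(B)
-(v-v_0)\,\EE\big[\mathbf 1_B\big(g_k(t)-g_0(t)\big)\big].
\]
The right side is nonnegative for all $v\ge0$ and vanishes at $v_0>0$, so its
derivative vanishes there. Thus
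$\EE[\mathbf 1_B(g_k(t)-g_0(t))]=c(t)k\,\PP(B)$. As $B$ was arbitrary,
Eq.~\ref{eq:causal} gives $V_k(t)-V_0(t)=c(t)k$ almost surely on
$\{r(t)=k\}$. This is trivial for $k=0$, and so
\begin{equation}\label{eq:affine}
\EE[G(t)\mid\Hcal_t]=V_0(t)+c(t)r(t)
\qquad\text{almost surely, for each }t<T.
\end{equation}

\xhdr{Step 2: the feed does not determine the rank}
For integrable $X$, let $\rho(X)=\inf_Z\EE|X-Z|$, where $Z$ ranges over the
integrable $\Fcal_T$-measurable variables. This is a seminorm with
$\rho(X)\le\EE|X|$. It vanishes exactly when $X$ is almost surely a function
of the feed.

Given a feed with $m\ge1$ stories before $t$ and none at $t$, the rank $r(t)$
takes each of the values
\begin{equation}\label{eq:support}
0,\ 1,\ \dots,\ m-1,\ \text{and}\ r_0+m
\end{equation}
with positive probability. Indeed, since $a$ is positive and bounded, there
may be a single post, made between any one of these stories and the next story
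or time $t$, or there may be no post. As the feed is active, $\rho(r(t))>0$
for all $t>0$. Moreover, $r\le L$ and $r$ almost surely has no jump at a fixed
time, so $t\mapsto r(t)$ is continuous in mean. Hence $\rho(r(t))$ is
continuous, and it is bounded away from zero on $[\varepsilon,T]$ for every
$\varepsilon>0$.

\xhdr{Step 3: the significance is constant}
Let $0<t<t'<T$. Eq.~\ref{eq:affine} at these two times, together with $s=ca$,
gives
\[
V_0(t)+c(t)r(t)
=\EE\Big[\int_t^{t'}c\,ar^2\,d\tau+V_0(t')+c(t')r(t')\Bigm|\Hcal_t\Big].
\]
Eqs.~\ref{eq:intensity} and~\ref{eq:rank} give
\[
\EE[r(t')\mid\Hcal_t]
=r(t)+\EE\Big[M(t')-M(t)-\int_t^{t'}ar^2\,d\tau\Bigm|\Hcal_t\Big].
\]
Writing $h(\tau)=c(\tau)-c(t')$ and combining the two, we find
\[
h(t)r(t)=Z+\EE\Big[\int_t^{t'}h\,ar^2\,d\tau\Bigm|\Hcal_t\Big],
\]
where $Z=\EE[V_0(t')+c(t')(M(t')-M(t))\mid\Hcal_t]-V_0(t)$ is a function of
the feed by Eq.~\ref{eq:causal}. Applying $\rho$ yields
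\[
|h(t)|\,\rho(r(t))\le(\sup a)\,\EE[L^2]\int_t^{t'}|h(\tau)|\,d\tau.
\]
By Step 2 and Gr\"onwall's inequality, run backwards from $t'$, we have $h=0$
on every interval $[\varepsilon,t']$. So $c$ is constant on $(0,T)$, and on
$[0,T)$ by right-continuity.

\xhdr{Step 4: the penalty is linear}
Let $c$ denote this constant and put $\psi(k)=\phi(k)-ck$. By
Eq.~\ref{eq:affine},
$\psi(r(t))-V_0(t)=\EE[\phi(r(t))-G(t)\mid\Hcal_t]$, so
\[
\rho\big(\psi(r(t))\big)\le\EE\,|\phi(r(t))-G(t)|.
\]
Let $t\uparrow T$. Almost surely $r(t)=r(T)$ for $t$ close to $T$, and all
the variables are $O(1+L^2)$. Dominated convergence gives
$\rho(\psi(r(T)))=0$, so $\psi(r(T))$ is a function of the feed. By
Eq.~\ref{eq:support}, $\psi(0)=\dots=\psi(m-1)$ whenever $\PP(M(T)=m)>0$.
Since $M(T)$ is unbounded, $\psi$ is constant. \qed

\subsection*{Proof of Proposition~\ref{prop:gap}}

It suffices to consider a strategy $u$, with rank $r$, such that
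$C(u)\le C(u^*)<\infty$. Apply Eq.~\ref{eq:general} to $u^*$ and to $u$, and
write $\frac12k^2-c(T)k=\frac12(k-c(T))^2-\frac12c(T)^2$. Subtracting and
dropping the two squares that belong to $u$, we get
\[
C(u^*)-C(u)\le\frac12\,\EE\big(r^*(T)-c(T)\big)^2
+\int c'\,(\EE r^*-\EE r)\,dt.
\]
Ranks are nonnegative, so
\[
\int s\,(\EE r^*-\EE r)^2dt\le\int s\,\big(\EE[r^{*2}]+\EE[r^2]\big)\,dt
\le4C(u^*).
\]
The first claim now follows from the Cauchy--Schwarz inequality and
$(c')^2/s=\frac q4(s'/s)^2$.

For the second claim, work under \redqueen and let $y(t)=\EE[r^2(t)]$. By
Eq.~\ref{eq:causal}, the feed keeps its intensity $\lambda$ in the joint
filtration. Pathwise, $d(r^2)=(2r(t-)+1)\,dM-r^2(t-)\,dN$. So $y$ is
absolutely continuous, and since $r^3\ge r^2$, almost everywhere
\[
y'=\EE[\lambda(2r+1)]-a\,\EE[r^3]
\le2\Lambda\sqrt y+\Lambda-a_0y
\le\frac{2\Lambda^2}{a_0}+\Lambda-\frac{a_0}2\,y.
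\]
Together with $y(0)=r_0^2$, this gives the stated bound.

Finally, for Eq.~\ref{eq:hawkes}, the process $z=\lambda-\lambda_0$ starts at
zero, decays at rate $w$, and jumps by $\alpha$ at each story. Hence
\begin{align*}
(\EE z)'&=\alpha\lambda_0-(w-\alpha)\,\EE z,\\
(\EE[z^2])'&=\alpha^2\lambda_0+(2\alpha\lambda_0+\alpha^2)\,\EE z
-2(w-\alpha)\,\EE[z^2].
\end{align*}
If $\alpha<w$, the first equation bounds $\EE z$, and the second then bounds
$\EE[z^2]$, in terms of $\alpha$, $w$ and $\sup\lambda_0$ alone. \qed

\end{document}
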